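# The Shape of Markov Correlated Equilibria and the Limits of Maximum Causal Entropy Prediction

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The predictive guarantee of maximum entropy rests on convexity. We determine exactly what replaces convexity for correlated equilibria in Markovian strategies of finite-horizon Markov games, with equilibrium required in every sub-game. For two or more agents, a set is the equilibrium payoff set of some such game if and only if it is nonempty, compact, semialgebraic, and connected by chains of boundedly many rational arcs of bounded degree. A circle occurs, but the curve $x^4+y^4=1$ does not.

Connectedness preserves a predictive guarantee up to a threshold of one bit. If every equilibrium has less than one bit of causal entropy in every sub-game, the minimax log-loss is at most logarithmic in the horizon. For every bound above one bit, a fixed four-state game meets the bound at all horizons and has linear loss. On an open set of five-state games, the entropy per step is nearly zero while the loss per step is nearly that of uniform guessing.

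**General Terms:** Theory

**Keywords:** Markov games, correlated equilibria, causal entropy, semialgebraic sets

## 1. INTRODUCTION

An observer who knows a game, and knows only that the agents are in equilibrium, must hedge over all equilibria. In a normal-form game the correlated equilibria (CE) [1] form a polytope, and the best hedge under log-loss is the equilibrium of maximum entropy [9, 17]. Ziebart, Bagnell and Dey [20] carried this idea to Markov games with the maximum causal entropy correlated equilibrium (MCECE). They work with Markovian strategies and describe the equilibrium payoffs as a convex polytope. They also state a convex formulation and a minimax guarantee [20, Theorems 8 and 11].

For Markovian equilibria these statements fail, and we ask how much of them can be recovered. Section 3 answers the geometric question completely. Any two equilibria are joined by a chain of rationally parametrized arcs of bounded complexity. Apart from being nonempty, compact and semialgebraic, this is the only property that all payoff sets share. Section 4 builds a game for each set that has these properties.

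Section 5 turns to prediction. If every sub-game has less than one bit of entropy, connectedness forces all equilibria to agree on their most likely actions. This gives a logarithmic loss bound with an optimal leading coefficient. Just above one bit, an agent's actions before the last step can be entirely unpredictable, and the MCECE can have infinite worst-case loss. A nearly maximal gap between entropy and loss also survives perturbation of the game.

## 2. BACKGROUND

We fix the model and the prediction problem, and then describe what is known about the shape of equilibrium sets.

### 2.1 Games and Equilibria

A **Markov game** has $N$ agents, a finite state set $S$, a finite joint action set $A=\prod_iA_i$, real utilities $U_i(s,a)$, and transition probabilities $P(s'|s,a)$. It starts in a state $s^1$ and lasts $T$ steps, with discount $\gamma\in(0,1]$.

A **Markovian profile** $\pi$ gives a distribution $\pi^t(\cdot|s)$ on $A$ for each step and state. Its values satisfy $V^{T+1}=0$ and
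$$Q_i^t(s,a)=U_i(s,a)+\gamma\sum_{s'}P(s'|s,a)V_i^{t+1}(s'),\qquad V_i^t(s)=\sum_a\pi^t(a|s)Q_i^t(s,a).$$

**Definition 1.** *A Markovian profile is a **Markov CE** if, for all $t,s,i,a_i,a_i'$,*
$$\sum_{a_{-i}}\pi^t(a|s)\big(Q_i^t(s,a_i',a_{-i})-Q_i^t(s,a)\big)\le0.\tag{1}$$
*The set of Markov CE is $\mathcal E$. The game's **payoff set** is $\{V^1(s^1):\pi\in\mathcal E\}\subseteq\mathbb R^N$.*

These are the constraints of [20, Definition 3]. The set $\mathcal E$ consists of all possible results of backward induction with a CE chosen at every state. It therefore contains the MCECE and the finite-horizon correlated-Q profiles [8]. Below, "equilibrium" always means an element of $\mathcal E$. Our results do not concern history-dependent equilibria, whose convex payoff sets are studied in [15, 16].

### 2.2 Entropy and Prediction

Logarithms are to base 2. We write $h$ for binary entropy, $h^{-1}$ for its inverse with values in $[0,\frac12]$, and $[\,\cdot\,]$ for an indicator.

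**Definition 2.** *The **causal entropy** of $\pi$ in the sub-game $(t,s)$ is $\mathbb E_\pi[\sum_{\tau\ge t}-\log\pi^\tau(a^\tau|s^\tau)\mid s^t=s]$. Its maximum over all equilibria and sub-games is $H^*$. The **minimax log-loss** is*
$$L=\inf_\rho\ \sup_{\pi\in\mathcal E}\ \mathbb E_\pi\Big[\sum_{t=1}^T-\log\rho(a^t\mid s^{1:t},a^{1:t-1})\Big],$$
*where the predictor $\rho$ may use the entire history.*

Uniform guessing gives $L\le T\log|A|$. A gambler offered uniform fair odds can guarantee expected log-growth $T\log|A|-L$. The minimax argument of [20] would give $L\le H^*$. Our lower bounds use the following standard fact.

**LEMMA 3.** *Draw $\pi$ from a finitely supported distribution on $\mathcal E$, and then play it. The resulting process satisfies $L\ge\sum_tH(A^t\mid S^{1:t},A^{1:t-1})$.*

*Proof.* A predictor's worst loss is at least its average loss, and cross-entropy is at least entropy. □

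### 2.3 Shapes of Equilibrium Sets

In two-agent normal-form games, the CE payoff sets are the convex polygons and the Nash payoff sets are the finite unions of rectangles [13]. With more agents, Nash equilibria are universal [6]. Every nonempty compact semialgebraic subset of a cube is a projection of a Nash equilibrium set [14, 19]. For $N\ge3$, every nonempty compact semialgebraic subset of $\mathbb R^N$ is a Nash payoff set [18]. Here a **semialgebraic** set is a finite Boolean combination of sets given by real polynomial inequalities.

These theorems are the closest precedents for ours. Recent work on Markovian correlated play has concentrated on computation, notably the hardness of stationary equilibria [5, 7]. The nonlinearity of (1) is noted in [20], but we know of no earlier description of the sets that it defines.

## 3. THE SHAPE OF MARKOV CORRELATED EQUILIBRIA

Once later play is fixed, the constraints on the current step are linear. The following property records what remains of this linearity over several steps. It is a real analogue of rational chain connectedness in algebraic geometry [10].

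**Definition 4.** *A **rational arc** of degree at most $D$ is a map $\lambda\mapsto p(\lambda)/q(\lambda)$ from $[0,1]$ to $\mathbb R^n$. Here $q$ and the coordinates of $p$ are real polynomials of degree at most $D$, and $q>0$ on $[0,1]$.*

*A set $K$ is **rationally chained** if, for some $D$, any two of its points are joined within $K$ by at most $D$ consecutive such arcs. It is **admissible** if it is also nonempty, compact and semialgebraic.*

**THEOREM 5.** *In every finite-horizon Markov game, $\mathcal E$ is admissible. In particular, it is connected.*

Polynomial images of admissible sets are admissible, so the same holds for payoffs and for action probabilities. Our main result is the converse.

**THEOREM 6.** *Fix any $\gamma\in(0,1]$.*

*(a) Let $N\ge2$. A set $K\subseteq\mathbb R^N$ is the payoff set of some finite-horizon $N$-agent Markov game if and only if it is admissible. Two actions per agent suffice.*

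*(b) Record the probability that a given agent takes a given action at a given step, in each of $n$ given states. A set $K\subseteq[0,1]^n$ is the range of this vector over the equilibria of some finite-horizon Markov game if and only if it is admissible. Two agents with two actions each suffice.*

*In both parts, the horizon and the number of states depend on $K$.*

**COROLLARY 7.** *A circle is the payoff set of a two-agent game. So is every nonempty compact convex semialgebraic subset of the plane, including $\{x^4+y^4\le1\}$. The curve $\{x^4+y^4=1\}$ is not.*

*Proof.* A circle is a union of four arcs of degree two, and segments chain a convex set. By Fermat's theorem for polynomials [12], $p_1^4+p_2^4=q^4$ with $q\ne0$ forces $p_1/q$ and $p_2/q$ to be constant. □

If payoffs are linear in the variables of a convex program, then its feasible payoffs form a convex set. By Corollary 7, no such program, of any size, describes the Markov CE of every game.

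## 4. GAME CONSTRUCTION

To realize a set $K$, we let the agents guess a path in $K$ from a fixed base point, test the guess, and travel along the path. Because $\mathcal E$ is connected, the test cannot have only two outcomes. It returns a number $\lambda\in[0,1]$, which must be zero if the guess is invalid. Every intermediate value must also lead to a point of $K$.

**Definition 8.** *A **circuit** applies finitely many operations to inputs from a compact box. The operations are real affine combinations, $\max(z,0)$, and $w\cdot\operatorname{div}(\alpha,\beta)$. The last is used only where $0\le\alpha\le\beta$, and $\operatorname{div}(\alpha,\beta)$ may be any $r\in[0,1]$ with $\beta r=\alpha$. The circuit is **single-valued** if $\beta=0$ never occurs.*

All values in a circuit are bounded. After affine rescaling, products, maxima, minima, and quotients with denominator at least 1 are therefore available as single-valued operations.

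**LEMMA 9.** *For every admissible $K\subseteq\mathbb R^n$ there are a point $k_0\in K$, a closed semialgebraic subset $W$ of a compact box $\Omega$, and a circuit $\Phi$ on $\Omega\times[0,1]$ such that:*

1. *$k_0$ is the only value of $\Phi(\omega,0)$, for every $\omega\in\Omega$; and*
2. *the values of $\Phi$ on $W\times[0,1]$ are exactly the points of $K$.*

*If $n=2$, the circuit can be chosen single-valued.*

The difficulty is that arcs of bounded degree can degenerate, as the hyperbola $xy=\epsilon$ does when $\epsilon\to0$. We show that, after cutting the arcs, this is the only degeneration needed. The cutting is an elementary one-variable version of the decomposition into discs and annuli in [2].

Simulating arithmetic by small games is a familiar technique [4, 5, 14, 19]. Our simulation must be exact for every *correlated* equilibrium and must leave no residue in any agent's payoff.

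We build the game in layers of states, one per step, starting from the last. Every agent has actions $\{0,1\}$. Each layer contains a **zero state**, which pays nothing and leads only to zero states. A **signal** is an $\mathbb R^N$-valued function of the profile of the form $c+\sum_sw_sV(s)$, where $s$ ranges over the most recently built layer, $c\in\mathbb R^N$, and $w_s\in\mathbb R$. A **table** assigns a signal $\sigma_a$ to each joint action $a$.

**LEMMA 10.** *Given finitely many tables, one can prepend a layer containing a state $s$ for each table, such that:*

1. *the constraints (1) at $s$ say exactly that $\pi(\cdot|s)$ is a CE of the one-shot game with payoff vectors $\sigma_a$; and*
2. *$\sum_a\pi(a|s)\sigma_a$ is a signal of the new layer.*

A table with equal entries carries a signal into the new layer, so signals remain available once created. Agent $i$ **holds** a quantity if it is the $i$th coordinate of a signal in every equilibrium. Let $e_k$ be the $k$th unit vector.

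**LEMMA 11.** *Each of the following can be achieved by prepending layers.*

1. ***Evaluation.** An agent who holds the inputs of a circuit comes to hold its outputs.*
2. ***Delivery.** If agent $i$ holds $z$ and there is an agent $j\notin\{i,k\}$, then $ze_k$ becomes a signal. The case $k=i$ is allowed.*
3. ***Permission.** If agent 1 holds $z$, then agents 1 and 2 come to hold a common number $\lambda$. It is $0$ if $z<0$, and may be any number in $[0,1]$ if $z\ge0$.*

*In parts 1 and 3, every equilibrium of the previously built layers has an extension realizing each permitted result, and no other results occur.*

## 5. PREDICTIVE GUARANTEES

We now determine how small the maximum entropy must be to certify that play is predictable.

### 5.1 Below One Bit

Changing the most likely action along a connected family of distributions requires passing through a distribution with at least one bit of entropy. Theorem 5 thus yields a guarantee without convexity.

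**THEOREM 12.** *Let $0<b<1$.*

*(a) In every finite-horizon Markov game with $H^*\le b$,*
$$L\le h^{-1}(b)\log(T|A|)+2.$$

*(b) As $T\to\infty$, there are games with $H^*\le b$ and $L\ge(h^{-1}(b)-o(1))\log T$. They are undiscounted and have two states and two agents with two actions each. Their utilities depend on $T$.*

### 5.2 Above One Bit

**THEOREM 13.** *Let $\delta>0$, $m\ge2$ and $\gamma\in(0,1]$. There is a four-state game, with two agents having $m$ and $3$ actions and all transition probabilities positive, such that for every $T$,*
$$H^*\le1+\delta\qquad\text{and}\qquad L\ge(T-1)\log m.$$
*For $T\ge3$, every equilibrium of this game, including the MCECE, has infinite worst-case log-loss when used as a predictor.*

In this game, agent 2 is indifferent at the last step, and her mixing probability selects a point of $[0,1]$. Backward induction then applies an $m$-fold sawtooth map to a ratio of agent 1's value differences. Each equilibrium is almost deterministic, but together they produce every sequence of agent 1's first $T-1$ actions. That a piecewise affine contraction can be chaotic through its action on directions is known from Kruglikov and Rypdal [11].

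### 5.3 Perturbed Games

Theorem 13 uses exact ties. If we compare rates per step, no exact relation among the game's parameters is needed.

**THEOREM 14.** *Let $\delta>0$ and $\gamma\in(0,1]$. Among games with five states and two agents with two actions each, there is a nonempty open set of utilities and transition probabilities on which, for every $T$,*
$$H^*\le\delta T+6\qquad\text{and}\qquad L\ge(2-\delta)(T-1).$$

Uniform guessing costs $2T$ in these games. Their entropy suggests that a gambler can guarantee log-growth of at least $(2-\delta)T-6$. In fact no betting rule guarantees more than $\delta T+2$.

## 6. CONCLUSIONS

We asked what remains of convexity, and of the guarantee it gives to maximum entropy, when correlated equilibria are required to be Markovian. What remains of convexity is exactly connectedness by bounded chains of rational arcs. This gives logarithmic loss when every sub-game has less than one bit of entropy, and no bound above one bit excludes linear loss.

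We have not settled the boundary case $H^*=1$. We also do not know which admissible sets can be realized within a prescribed horizon.

## APPENDIX

## A. PROOFS OF THEOREMS

We use five classical facts [3, 12].

- **Tarski–Seidenberg.** A set defined from semialgebraic sets by Boolean operations and real quantifiers is semialgebraic.
- **Finiteness.** A closed semialgebraic set is a finite union of sets $\{g_1\ge0,\dots,g_l\ge0\}$, with each $g_j$ a polynomial.
- **Cylindrical decomposition.** For compact semialgebraic $K\subseteq\mathbb R^2$, finitely many points cut the horizontal axis into open intervals over which $K$ is a finite disjoint union of bands $\{f(x)\le y\le g(x)\}$. The functions are analytic and semialgebraic, and each band has either $f<g$ throughout or $f=g$.
- **Puiseux.** If $f$ is bounded and semialgebraic to the right of $x_0$, then $f(x_0+\tau^k)$ extends analytically to $\tau=0$ for some integer $k\ge1$.
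- **Lüroth.** Every subfield of $\mathbb R(\lambda)$ properly containing $\mathbb R$ is generated over $\mathbb R$ by one element.

**THEOREM 5** *(Proof).* Backward induction shows that $\mathcal E$ is nonempty. Values are polynomials in $\pi$, so $\mathcal E$ is compact and semialgebraic.

Let $\mathcal E_t$ be the set of tails $(\pi^t,\dots,\pi^T)$ that satisfy (1) from step $t$ on. The set $\mathcal E_{T+1}$ is a point. Suppose that $\mathcal E_{t+1}$ is rationally chained. The fiber of $\mathcal E_t$ over $\xi\in\mathcal E_{t+1}$ is a nonempty polytope $\{v:M(\xi)v\le c\}$, where the entries of $M$ are polynomials in $\xi$.

Given two points of $\mathcal E_t$, join their tails by a chain, and consider one arc $\xi(\lambda)$ of it. The minors of the augmented matrix $(M(\xi(\lambda))\,|\,c)$ are rational functions of bounded degree. Cut $[0,1]$ at the zeros of those that are not identically zero. This gives boundedly many open intervals, on each of which all minors have constant sign.

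At one point of such an interval, choose a vertex of the fiber and a nonsingular square subsystem defining it. By Cramer's rule, the subsystem's solution $v(\lambda)$ is rational of bounded degree. The slack of each other inequality is, up to a fixed sign, a ratio of two minors. Hence $v(\lambda)$ is feasible throughout the interval. Being bounded, it has no pole at the endpoints. Since $\mathcal E_t$ is closed, $(v(\lambda),\xi(\lambda))$ extends to a rational arc in $\mathcal E_t$ over the closed interval.

Adjacent ends of these lifted arcs lie in a common fiber, so a segment in $\mathcal E_t$ joins them. Segments also join the two given points to the ends of the chain. All bounds depend only on the game and the horizon. □

**LEMMA 9** *(Proof).* Let $D$ be as in Definition 4. For $\epsilon\in[0,\frac12]$, put
$$\Gamma_\epsilon=\{(x,y)\in[0,1]^2:xy=\epsilon\}.$$
This curve runs from $(1,\epsilon)$ to $(\epsilon,1)$. It varies continuously in Hausdorff distance, including at $\epsilon=0$, where it consists of two segments.

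Let $\mathcal P$ be the space of polynomials $f(x)+g(y)$ of degree at most $D$. A **piece** is a triple $(\epsilon,p,q)$, with $p\in\mathcal P^n$ and $q\in\mathcal P$, such that $q\ge1$ and $p/q\in K$ on $\Gamma_\epsilon$.

*Step 1: every arc of degree at most $D$ in $K$ splits into boundedly many pieces with bounded coefficients.*

Write the arc as $p(\lambda)/q(\lambda)$. If $q$ is constant, treat the whole arc as in the first case below. Otherwise, cut $[0,1]$ at the real parts of the complex roots of $q$, and at the midpoints between consecutive real parts. On each resulting interval let $c$ be the nearest real part. Then $\tau=|\lambda-c|$ is an affine coordinate on the interval.

Every root $\zeta$ satisfies $|\lambda-\zeta|\ge\tau$, and hence $|\zeta-c|\le2|\lambda-\zeta|$. Therefore
$$\tfrac12\max(\tau,|\zeta-c|)\le|\lambda-\zeta|\le2\max(\tau,|\zeta-c|).$$
Cut again at the values $\tau=|\zeta-c|$. On each resulting interval $[\tau_0,\tau_1]$, each maximum is identically $\tau$ or identically a positive constant. So $q$ is within a factor $2^D$ of $C\tau^j$, for some $C>0$ and $0\le j\le D$. There are two cases.

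- Suppose $\tau_0=0$ or $\tau_0\ge\tau_1/2$. If $\tau_0=0$, then $j=0$ because $q$ is positive. Either way, $q$ varies by a factor of at most $8^D$. Parametrize the interval affinely by $x\in[0,1]$, and divide $p$ and $q$ by $\min q$. This gives a piece with $\epsilon=0$ that does not depend on $y$.
- Suppose $0<\tau_0<\tau_1/2$. Put $x=\tau/\tau_1$, $y=\tau_0/\tau$ and $\epsilon=\tau_0/\tau_1$. Divide $p$ and $q$ by $2^{-D}C\tau^j$. The results are Laurent polynomials in $\tau$ with exponents in $[-D,D]$, so they can be written as elements of $\mathcal P$.

In both cases $1\le q\le8^D$ on $\Gamma_\epsilon$, and $p$ is uniformly bounded there because $K$ is bounded. Exchanging $x$ and $y$ reverses the orientation when needed.

For each $\epsilon\in[0,\frac12]$, the maximum absolute value on $\Gamma_\epsilon$ is a norm on $\mathcal P$. It is jointly continuous in $\epsilon$ and the polynomial. By compactness it dominates a fixed positive multiple of the largest coefficient in absolute value. This completes Step 1.

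*Step 2: the circuit.*

Fix $k_0\in K$. Padding with constant pieces, we find $R$ and $B$ such that every point of $K$ is reached from $k_0$ by exactly $R$ consecutive pieces with coefficients in $[-B,B]$.

Let $\Omega$ be the box of all lists $\omega=(\epsilon_r,p_r,q_r)_{r\le R}$ within these bounds. Let $W$ consist of the lists that are consecutive pieces starting at $k_0$. The set $W$ is semialgebraic by Tarski–Seidenberg. It is closed because $K$ is closed and $\Gamma_\epsilon$ varies continuously.

On input $(\omega,\lambda)$, compute
$$\lambda_l=\min\big(1,\max(0,2R\lambda-l+1)\big)\qquad(1\le l\le2R),$$
$$x_r=1-\lambda_{2r-1}(1-\epsilon_r),\qquad y_r'=\operatorname{div}(\epsilon_r,x_r),\qquad y_r=y_r'+\lambda_{2r}(1-y_r').$$
We claim that $(x_r,y_r)\in\Gamma_{\epsilon_r}$. This is immediate if $\lambda_{2r}=0$. Otherwise $x_r=\epsilon_r$, and either $\epsilon_r=0$ or $y_r=y'_r=1$. Moreover, the point is $(1,\epsilon_r)$ when $\lambda_{2r-1}=0$, and $(\epsilon_r,1)$ when $\lambda_{2r}=1$.

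With $F_r=p_r/\max(q_r,1)$, output
$$\Phi=k_0+\sum_{r=1}^R\big(F_r(x_r,y_r)-F_r(1,\epsilon_r)\big).$$
At $\lambda=0$ every summand vanishes. For any $\lambda$ there is an $r$ such that all earlier pieces are at their ends and all later pieces are at their starts. If $\omega\in W$, the sum thus telescopes to $F_r(x_r,y_r)\in K$. At $\lambda=1$ it is the end of the chain, which can be any point of $K$.

*Step 3: a single-valued circuit for $n=2$.*

We find finitely many rational arcs in $K$ such that every point of $K$ is joined to one of them by a vertical segment in $K$. Constant arcs and segments are allowed. Take a cylindrical decomposition. Over each cut point, choose one point in each component of the fiber. It remains to treat the bands.

If $f<g$, expand both functions at the left endpoint $x_0$ by Puiseux's theorem, with a common $k$. Truncate the series of $(f+g)/2$ beyond the order of vanishing of $g-f$, obtaining a polynomial $\varphi$. The arc $(x_0+\tau^k,\varphi(\tau))$ lies in the band for small $\tau>0$, and in $K$ at $\tau=0$. Treat the right endpoint likewise. Over the remaining compact interval, a polygonal line fits between $f$ and $g$.

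If $f=g$, the graph of $f$ is relatively open in $K$. Since $K$ is rationally chained, the graph contains a nonconstant rational arc. Apply Lüroth's theorem to the field generated by the arc's coordinates. It gives real rational maps $\chi$ and $\psi$, with $\psi$ scalar, such that
$$\chi\big(\psi(x,f(x))\big)=(x,f(x))$$
on a subinterval. As $f$ is analytic and semialgebraic, this holds on its whole interval with finitely many exceptions. The set $\chi^{-1}(K)$ is a finite union of points and closed intervals of the real projective line, and $\chi$ has no pole on it. Its image is therefore a finite union of rational arcs in $K$; near infinity, use the reciprocal coordinate. These arcs cover all but finitely many points of the graph, and we add those points.

Join all the arcs into a single chain $\Lambda:[0,1]\to K$. Its denominators are fixed and positive. After scaling them to be at least 1, clipped parameters and a telescoping sum compute $\Lambda$ by a single-valued circuit. Let $W$ be the closed semialgebraic set of pairs $(\tau,k)$ for which the segment from $\Lambda(\tau)$ to $k$ lies in $K$. Then
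$$\Phi=\Lambda\big(\min(1,2\lambda)\,\tau\big)+\max(0,2\lambda-1)\big(k-\Lambda(\tau)\big)$$
has both required properties, with $k_0=\Lambda(0)$. □

**LEMMA 10** *(Proof).* Let $S'$ be the most recently built layer, and let $\mu$ be the average of $V$ over $S'$. Write $\sigma_a=c_a+\sum_{s'}w_{a,s'}V(s')$. By changing the weight of the zero state, we may assume $\sum_{s'}w_{a,s'}=0$. For a sufficiently small $\kappa>0$, common to all tables, set
$$P(s'|s,a)=\frac1{|S'|}+\kappa w_{a,s'},\qquad U(s,a)=\gamma\kappa c_a.$$
Then
$$Q(s,a)=\gamma\kappa\sigma_a+\gamma\mu,\tag{2}$$
which proves part 1. Note that $\kappa$ does not depend on the constants $c_a$.

Add a state $s_0$ for the identically zero table, and also a new zero state. The signal in part 2 is $(V(s)-V(s_0))/(\gamma\kappa)$. □

**LEMMA 11** *(Proof).* Each table below depends on at most two agents' actions. The other agents' constraints are vacuous, so we consider only the marginal on those actions.

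*Evaluation.* Affine combinations require no layer. If agent $i$ holds $z$ through a signal $\sigma$, then the table $a_i\sigma$ gives her $\max(z,0)$ in every CE.

Suppose she holds $\alpha,\beta,w$ through $\sigma_\alpha,\sigma_\beta,\sigma_w$, where $0\le\alpha\le\beta$. Choose an agent $j\ne i$ and use the table
$$\big(a_i-\tfrac12\big)(\sigma_\alpha-a_j\sigma_\beta)+a_j\sigma_w+M\big(2[a_i=a_j]-1\big)e_j.\tag{3}$$
Signals are bounded, so for large $M$ agent $j$ strictly prefers to match $a_i$. Let $g_0,g_1>0$ be her losses from mismatching when $a_i=0,1$. Write $\pi_{a_ia_j}$ for the joint probabilities. The four CE constraints give
$$\alpha g_0\pi_{00}\ge\alpha g_1\pi_{10}\ge(\beta-\alpha)g_1\pi_{11}\ge(\beta-\alpha)g_0\pi_{01}\ge\alpha g_0\pi_{00}.$$
All four are therefore equalities. In particular,
$$\alpha\pi_{10}=(\beta-\alpha)\pi_{11},\qquad\alpha\pi_{00}=(\beta-\alpha)\pi_{01}.$$
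Hence $r=\Pr(a_j=1)$ satisfies $\beta r=\alpha$, and agent $i$'s expected payoff is exactly $wr$.

Conversely, take any $r\in[0,1]$ with $\beta r=\alpha$. Let $j$ play 1 with probability $r$, and let $i$ mix independently so that $j$ is indifferent. This is a Nash equilibrium, so every permitted $r$ occurs.

*Delivery.* Rescale $z$ affinely to $\alpha\in[\frac13,\frac23]$. In (3), take $\sigma_\beta=e_i$ and $\sigma_w=we_k$ for a constant $w$. Since $j\notin\{i,k\}$, we have $g_0=g_1=2M$. The equalities above now determine the CE uniquely: the actions are independent, with $\Pr(a_i=1)=\frac12$ and $\Pr(a_j=1)=\alpha$. The first and third terms of (3) have expectation zero in every coordinate. The expected payoff vector is thus
$$w\alpha e_k.\tag{4}$$
Take $w=1$ and undo the rescaling.

*Permission.* Create the signal $z^-e_1$, where $z^-=\max(-z,0)$. Use the table
$$-[(a_1,a_2)\ne(0,0)]\,(e_1+e_2)+[(a_1,a_2)=(0,1)]\,z^-e_1.$$
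If $z<0$, action 0 is strictly dominant for agent 1, and agent 2's unique best response is 0. The expected payoff is zero.

If $z\ge0$, the expected payoff is $-\lambda(e_1+e_2)$ for some $\lambda\in[0,1]$. Both $(0,0)$ and $(1,1)$ are Nash equilibria, so their mixtures give every such $\lambda$. □

**THEOREM 6** *(Proof).* Necessity follows from Theorem 5.

For sufficiency, start with a last layer consisting of an absorbing zero state. The final state set will be the disjoint union of the layers, and $T$ will be their number. A state of layer $t$ matters only at step $t$. Play at the other state-step pairs can be filled in by backward induction and affects nothing below.

Take $\Omega,W,\Phi$ from Lemma 9. By the finiteness theorem, $W=\{G\ge0\}$ for a maximum of minima of polynomials, $G$. Apply Lemma 11 as follows.

1. Use permission with $z=0$ once for each coordinate of $\Omega$. After rescaling, agents 1 and 2 hold the same arbitrary point $\omega\in\Omega$.
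2. Let agent 1 evaluate $G(\omega)$. Use permission with $z=G(\omega)$ to obtain a common $\lambda$.
3. Let agent 1 evaluate $y=\Phi(\omega,\lambda)$.

If $\omega\notin W$, then $\lambda=0$ and $y=k_0$. If $\omega\in W$, then every $\lambda$ is possible. So $y$ ranges over exactly $K$.

For (b), prepend $n$ states with table (3), taking $i=1$, $j=2$, $\alpha=y_k$, $\beta=1$ and $w=0$. In the $k$th state, agent 2 plays 1 with probability exactly $y_k$. An initial state leads to these states uniformly.

For (a), we first arrange that each agent $k$ holds $y_k$. If $N\ge3$, agent 1 delivers it. If $N=2$, agent 2 evaluates $\Phi(\omega,\lambda)$ herself, and obtains the same result because the circuit is single-valued.

It remains to cancel the term $\gamma\mu$ in (2). The average $\mu$ of the current layer is a signal, so agent $k$ holds
$$\alpha_k=\tfrac12+(y_k-\gamma^2\mu_k)/C,$$
which lies in $[\frac13,\frac23]$ for large $C$. Prepend states $s_1,\dots,s_N$, where $s_k$ has the delivery table for $\alpha_k$ with $i=k$. By (2) and (4),
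$$V(s_k)=\gamma\kappa w\alpha_ke_k+\gamma\mu.$$
Since $\kappa$ does not depend on $w$, we may take $w=NC/(\gamma^2\kappa)$.

Finally, add an initial state that pays every agent $-C/2$ and leads uniformly to $s_1,\dots,s_N$, whatever the actions. Agent $k$'s value there is $-C/2+C\alpha_k+\gamma^2\mu_k=y_k$. □

**THEOREM 12** *(Proof).* (a) Put $q=h^{-1}(b)<\frac12$. In equilibrium, each $\pi^t(\cdot|s)$ has entropy at most $b<1$, so it gives some joint action probability greater than $\frac12$. This action is locally constant in $\pi$. By Theorem 5 it is the same action $a^*(t,s)$ for all equilibria.

Let $d<\frac12$ be the probability of any other action at $(t,s)$. The entropy of $\pi^t(\cdot|s)$ is at least $h(d)$, so $d\le q$. Concavity gives $h(d)\ge db/q$. Summing along the play, the expected number of steps that depart from $a^*$ is at most $(q/b)H^*\le q$.

Predict $a^*$ with probability $1-q/T$, and spread the rest uniformly. Since $(1-q/T)^T\ge1-q$, the expected loss is at most
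$$-\log(1-q)+q\log\frac{T|A|}{q}\le q\log(T|A|)+2.$$

(b) Fix $q\in(0,\frac12)$. In the initial, active state, the agents choose $u,v\in\{0,1\}$ and receive
$$U_1=-uv,\qquad U_2=-T^4u+v(u-q).$$
The action $(1,1)$ leads to an absorbing state, and all others keep the state active. In the absorbing state $U_i=-a_i$, so play there is deterministic with value zero.

Suppose inductively that $v=0$ in the active state after step $t$, and let $p_\tau$ be the probability of $u=1$ there at step $\tau$. The continuation values of the active state are $0$ and $-T^4\sum_{\tau>t}p_\tau$.

At step $t$, agent 1's constraint forces $\pi(1,1)=0$. Agent 2's constraint then forces $\pi(0,1)=0$. The only remaining constraint is
$$p_t\Big(1+T^4\sum_{\tau>t}p_\tau\Big)\le q.$$
At most one $p_t$ can exceed $T^{-2}$. For $T\ge2$ it follows that $H^*\le h(q)+Th(T^{-2})$.

For each $t$, setting $p_t=q$ and all other $p_\tau=0$ gives an equilibrium. The uniform mixture of these has entropy $h(q)+q\log T$, so Lemma 3 gives $L\ge q\log T$. For large $T$, choose $q$ with $h(q)=b-Th(T^{-2})$. Then $q\to h^{-1}(b)$. □

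**THEOREM 13** *(Proof).* The states are $0,1,2,3$. Agent 1 chooses $u\in\{0,\dots,m-1\}$ and agent 2 chooses $v\in\{0,1,2\}$. Let $\eta=\min(\frac18,\frac\delta2)$, and set
$$U_1=[v\ne0]\big([v=2]+[s=2]-u\big),$$
$$U_2=[s=3]-\tfrac{\gamma\eta}2[v=0]-[v=2][s\ne1].$$

Let $F_u(x)=mx-u$ for even $u$, and $F_u(x)=u+1-mx$ for odd $u$. Their restrictions to the intervals $I_u=[\frac um,\frac{u+1}m]$ form a continuous map $F$ that sends each $I_u$ onto $[0,1]$. Define affine functions
$$\ell_{s,u}(x)=\alpha_{s,u}x+\beta_{s,u}=\frac1{6m^2}\Big(3\sum_{j=1}^u(mx-j)+[s=1]F_u(x)+[s=2]\Big).$$
Both coefficients have absolute value at most $\frac12$. The probabilities of moving to states 1, 2 and 3 are
$$\eta(1+\alpha_{s,u}),\qquad\eta(1+\beta_{s,u}),\qquad\eta(1+[v=0]),$$
and state 0 receives the rest. All four are positive.

*The last step.* Agent 2 plays $v=1$, except that in state 1 she may play $v=2$ with any probability $x^T$. Agent 1 plays $u=0$. Listed by state, $V_1^T=(0,x^T,1,0)$ and $V_2^T=(0,0,0,1)$.

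*Earlier steps.* Suppose that, up to additive constants,
$$V_1^{t+1}=z\,(0,x,1,0),\qquad V_2^{t+1}=(0,0,0,1),$$
with $z>0$ and $x=x^{t+1}\in[0,1]$. Then $v=0$ is strictly dominant at step $t$, and $V_2^t$ has the same form.

Up to a term independent of $s$ and $u$, agent 1's payoff is $\gamma\eta z\,\ell_{s,u}(x)$. We have $F_u(x)-F_{u-1}(x)=\pm2(mx-u)$, so $\ell_{s,u}(x)-\ell_{s,u-1}(x)$ is a positive multiple of $mx-u$. In every state, her optimal actions are therefore exactly those with $x\in I_u$. Any mixture of them, together with $v=0$, satisfies (1). Thus $V_1^t$ again has the stated form, with
$$x^t=F(x^{t+1}).$$

*Entropy.* Agent 1 has two optimal actions only if $mx^{t+1}\in\{1,\dots,m-1\}$. Then $x^t\in\{0,1\}$. This set is invariant under $F$ and produces no ties. So at most one step before $T$ involves randomization, and it contributes at most one bit. Step $T$ contributes at most one bit, and only in state 1. From any earlier sub-game, $s^T=1$ has probability at most $2\eta$. Hence $H^*\le1+\delta$.

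*Loss.* Given $u^1,\dots,u^{T-1}$, choose successively $x^{t+1}\in I_{u^t}$ with $F(x^{t+1})=x^t$, starting from any $x^1$. This gives an equilibrium that plays $u^t$ at step $t$ in every state. Choose the sequence uniformly at random. Lemma 3 gives $L\ge(T-1)\log m$.

For $T\ge3$, any equilibrium has a step before $T$ at which it prescribes a single $u$ in all states. Another equilibrium prescribes a different one, which makes the loss infinite. □

**THEOREM 14** *(Proof).* The states are $0,\dots,4$, the initial state is 0, and the actions are $\{0,1\}$. For $j=1,\dots,4$, put $c_j=(2j-1)/8$ and define thresholds
$$\theta_i(j,a_{-i})=c_j+\frac{1-2a_{-i}}{16},\qquad\theta_1(0,a_2)=\frac12,\qquad\theta_2(0,a_1)=\frac14+\frac{a_1}2.$$
For small $\eta>0$, let $P(j|s,a)=\eta(1+a_1+a_2)$ for each $j\ne0$, and let
$$U_i(s,a)=\gamma\eta\,a_i\big(\tfrac18-\theta_i(s,a_{-i})\big)+[s\ne0]\big((-1)^{s+1}a_{-i}-\tfrac1{32}\big).$$
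Consider any game whose utilities and transition probabilities differ from these by less than $\gamma\eta^2$. Its next state is nonzero with probability at most $13\eta$. All implied constants below are absolute.

If $|V_i^{t+1}(j)-V_i^{t+1}(0)|\le2$ for all $j$, then
$$Q_i^t(s,a)=\gamma V_i^{t+1}(0)+[s\ne0]\big((-1)^{s+1}a_{-i}-\tfrac1{32}\big)+O(\eta).$$
For small $\eta$, the bound of 2 therefore holds at every step. Define $x_i^t=\frac18+\sum_{j=1}^4(V_i^t(j)-V_i^t(0))$. Then $x_i^{T+1}=c_1$, and for $t\le T$,
$$x_i^t=\sum_{j=1}^4(-1)^{j+1}\pi^t(a_{-i}=1\mid j)+O(\eta).\tag{5}$$
At step $t$, agent $i$'s gain from playing 1 rather than 0 is
$$\gamma\eta\big(x_i^{t+1}-\theta_i(s,a_{-i})+O(\eta)\big).\tag{6}$$
Take $\eta\le\delta/26$ so small that the $O(\eta)$ terms in (5) and (6) are below $\frac1{100}$ in absolute value.

*Entropy.* Suppose $x_i^{t+1}$ is within $\frac1{32}$ of $k/4$, for some $k\in\{0,\dots,4\}$. By (6), agent $i$ has the strictly dominant action 1 in states $1,\dots,k$, and 0 in states $k+1,\dots,4$. By (5), the other agent's number $x_{-i}^t$ is within $\frac1{100}$ of 0 or 1. The same argument then applies to that number.

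Consequently, each of the two alternating sequences $x_i^{T+1},x_{-i}^T,x_i^{T-1},\dots$ comes within $\frac1{32}$ of $\{\frac14,\frac12,\frac34\}$ at most once. At all but two steps, agent 1 therefore has a strictly dominant action in state 0, and agent 2 has a unique best response to it.

In any sub-game, the expected number of visits to nonzero states is at most $1+13\eta T$. Each step contributes at most two bits, so $H^*\le6+26\eta T$.

*Loss.* Suppose both numbers $x_i^{t+1}$ are within $\frac1{100}$ of $c_j$. By (6), at step $t$:

- State 0 has the unique CE $(0,0)$, $(0,1)$, $(1,0)$ or $(1,1)$, for $j=1,2,3,4$ respectively.
- Nonzero states below $j$ play $(1,1)$, and states above $j$ play $(0,0)$.
- In state $j$, both $(0,0)$ and $(1,1)$ are strict Nash equilibria.

In state $j$, play $(1,1)$ with probability $p$ and $(0,0)$ otherwise. The sum in (5) is $p$ for odd $j$ and $1-p$ for even $j$, for both agents. We can choose $p$ to make it any desired $c_{j'}$, which restores the supposition one step earlier.

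Thus, with $j_0=j_T=1$, every sequence $j_1,\dots,j_{T-1}\in\{1,\dots,4\}$ gives an equilibrium. Its play at step $t$ depends only on $(j_{t-1},j_t)$, and its action in state 0 displays $j_t$.

Choose the sequence uniformly at random. For $t<T$, the index $j_t$ is independent of $(s^{1:t},a^{1:t-1})$. The action therefore has two bits of conditional entropy whenever $s^t=0$. Lemma 3 gives $L\ge2(1-13\eta)(T-1)\ge(2-\delta)(T-1)$. □
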